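# Infinite Variance and Biased Levels in Tree-based Counting under Churn

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy of a tree-based protocol under churn is usually described by expected values. Krishnamurthy et al. built a model of this kind for the counting protocol GAP, on a random network with mean size $N$ and mean degree $\lambda$ whose nodes update $r$ times per mean lifetime. We prove two limits on how far their model can be taken. First, at high update rates it cannot be extended to higher moments. The steady-state count at the root has mean at most $N+1$, but its variance is infinite whenever $r\ge 60(1+\lambda)$. Its moments diverge beyond an order $1+\Theta(\log(1+1/r))$, with constants depending only on $\lambda$, so this order tends to one as the protocol is made faster. Second, the conjectured balance of influx and outflux at each level fails for every fixed $\lambda>1$ and $r>0$ once $N$ is large. For large fixed $\lambda$, the true and predicted level distributions become almost disjoint as $N\to\infty$.

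## 1 Introduction

A network can count its nodes by building a spanning tree and adding up subtree sizes. When nodes join and fail, the tree is under constant repair and the count becomes a random variable. Krishnamurthy, Ardelius, Aurell, Dam, Stadler and Wuhib [7] estimated its expectation by a non-rigorous master-equation analysis, which agrees well with simulation over most of the parameters they examined. One would next like to add error bars, and to prove the conjecture on which the analysis rests. We show that the first is impossible at high update rates, and that the second is impossible in large networks of fixed mean degree.

**The Protocol.** We study GAP [2], which derives from the self-stabilizing BFS algorithm of Dolev, Israeli and Moran [3], in the form specified in [7]. Each node keeps a level, which estimates its distance to the root. It chooses a neighbour of least level as its parent, and reports one plus the sum of its children's reports. This form of the protocol has no hop limit and no loop prevention.

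**The Model.** Nodes join and fail at Poissonian rates, and $r$ is the ratio of the update rate to the failure rate. The analysis in [7] first computes the expected number $N_x$ of nodes at level $x$. It assumes that updates move as many nodes into a level as out of it, which makes $N_x$ independent of $r$. It then computes the expected count at the root, neglecting terms that involve higher moments.

**The Results.** Let $A$ be the steady-state count at the root, and call $\alpha=\sup\{q: E A^q<\infty\}$ its *tail index*. For all $\lambda>0$, $N\ge2\lambda$ and $r>0$ we prove (Theorem 5.1)

$$
\log_2\Big(2+\frac2r\Big)\;\le\;\alpha\;\le\;\min\Big\{1+\frac{216(1+\lambda)}{r},\;4\log_2\Big(2+\frac{3(1+\lambda)}r\Big)\Big\}.
$$

This determines $\alpha-1$ up to a factor depending only on $\lambda$. The variance of $A$ is finite for $r<1$ and infinite for $r\ge60(1+\lambda)$. The latter range includes all parameter choices with $r=1000$ in [7]. Sample averages of $A$ consequently converge very slowly when $r$ is large (Corollary 6.1).

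For the levels, fix $\lambda>1$ and $r>0$, and let $\rho$ be the relative size of the giant component. We give an explicit $\mu>\lambda$ such that an expected fraction at least $\rho^2-o(1)$ of the nodes have level at most $(1+o(1))\log_\mu N$ as $N\to\infty$ (Theorem 4.2). The balance assumption allows only a fraction $o(1)$ at these levels.

**Related Work.** It is known that a changing tree can count a value more than once. Mo, Beal and Dasgupta [9] showed that worst-case transients in self-stabilizing tree aggregation can give exponential overestimates. Zainab et al. [11] showed that a filter on levels limits the estimate to twice the network size after one change of root in a static graph. These results concern individual transients. We are not aware of earlier bounds on the steady-state tail under random churn.

The principle that random multiplication, or exponential growth stopped at a random time, produces power laws is classical [4, 5, 10]. Our contribution is to find such a mechanism in GAP and to bound its exponent from both sides.

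Becchetti et al. [1] proved that flooding reaches most nodes in logarithmic time in a related model of Poisson churn with large constant degree. Our result on levels concerns hop counts, and depends on the constant in front of the logarithm.

**Structure of Paper.** Sections 2 and 3 define the network and the protocol. Section 4 treats the levels, and Section 5 the count. Section 6 draws a consequence for simulation, and Section 7 discusses the scope of the results. Three elementary inequalities are proved in the appendix.

## 2 Network Model

The unit of time is the mean lifetime of a node. Throughout, $\lambda>0$, $r>0$, $N\ge2\lambda$ and $p=\lambda/N$.

A root $v_0$ is always present. Other nodes join at the times of a Poisson process of rate $N$ on $\mathbb R$, and each fails at rate $1$. Every pair of nodes has an independent coin, which shows heads with probability $p$. Two nodes are neighbours in $G(t)$ if both are present at time $t$ and their coin shows heads.

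Thus a joining node links to each present node independently with probability $p$. In [7] the number of its links is taken to be Poisson with mean $\lambda$. We use independent links so that each $G(t)$ is exactly an Erdős–Rényi graph. The number $n(t)$ of non-root nodes is Poisson with mean $N$.

We use the Mecke formula [8, Chapter 4] in the following form. The expected sum of a nonnegative quantity over ordered $k$-tuples of distinct non-root nodes present at time $0$ is $N^k$ times its expectation for $k$ extra nodes added to the network. The extra nodes are present at time $0$, have independent $\mathrm{Exp}(1)$ ages and remaining lifetimes, and have their own coins and update times. Here $\mathrm{Exp}(a)$ is the exponential law of rate $a$.

## 3 The Protocol

Every node updates at the times of an independent Poisson process of rate $r$. A *cycle* of a node is its join or one of its updates. In a cycle, a non-root node $v$ sets three registers:

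- $\mathit{lvl}_v$ becomes one plus the least level of a neighbour, or $\infty$ if $v$ has no neighbour.
- $\mathit{par}_v$ becomes a neighbour of least level, or $v$ if it has no neighbour.
- $\mathit{agg}_v$ becomes one plus the sum of $\mathit{agg}_u$ over the neighbours $u$ with $\mathit{par}_u=v$.

The root has level $0$, is its own parent, and updates only its aggregate. Ties may be broken by any fixed rule that uses the states of the node and its neighbours and private randomness. One example is keeping the current parent when possible, as in the simulations of [7].

Almost surely there are arbitrarily early times at which the root updates while alone. Running the protocol from these times defines the steady state. We put $A=\mathit{agg}_{v_0}(0)$ and write $N_x$ for the expected number of nodes at level $x$. A value computed by the root is kept for an independent $\mathrm{Exp}(r)$ time, so

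$$
r\,P(A\ge M)=\text{the rate of root updates that compute a value}\ \ge M. \tag{1}
$$

Let $\sigma_v(t)$ be the time of the last cycle of $v$ up to time $t$. The level rule gives

$$
\mathit{lvl}_v(t)\le 1+\mathit{lvl}_u(\sigma_v(t))\quad\text{for every neighbour $u$ of $v$ at time $\sigma_v(t)$.} \tag{2}
$$

A node has level $1$ exactly when it is a neighbour of the root. By induction over cycles, adding nodes to the network never raises a level.

## 4 The $N_x$ Model

Assumption 4.2 of [7] says that, at each level, the expected influx and outflux caused by updates are equal. We call it the *balance assumption*. Its authors identify disconnection as the main possible cause of failure. Since disconnection is exponentially unlikely in $\lambda$, they conjecture that the assumption holds with overwhelming probability for large $\lambda$ and $N$.

**Proposition 4.1.** *If the balance assumption holds at levels $1,\dots,x$, then $N_x\le\lambda^x$.*

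*Proof.* Failures remove nodes from level $x$ at rate $N_x$. A joining node takes level $x$ only if it links to a node at level $x-1$, so joins add nodes at rate at most $NpN_{x-1}$. If updates have no net effect, stationarity gives $N_x\le\lambda N_{x-1}$. Finally, $N_0=1$. ∎

The explicit level distribution predicted in [7] obeys the same bound. In fact levels spread faster. A node can read back, through a neighbour, a level that it once obtained from a node that has since failed. We call this an *echo*.

For $\lambda>1$, let $\rho$ and $\mu$ be the positive solutions of

$$
\rho=1-e^{-\lambda\rho},\qquad \mu^3=\lambda\mu^2+\gamma(\lambda),\qquad\text{where}\quad \gamma(\lambda)=\frac{2r\lambda(1-e^{-\lambda})}{(r+2)(r+3)} .
$$

Since $\gamma(\lambda)>0$, we have $\mu>\lambda$.

**Theorem 4.2.** *Fix $\lambda>1$, $r>0$ and $\nu\in(1,\mu)$. Then*

$$
\liminf_{N\to\infty}\ \frac1N\sum_{x\le\log_\nu N}N_x\ \ge\ \rho^2 .
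$$

**Corollary 4.3.** *For fixed $\lambda>1$ and $r>0$, the balance assumption fails for all large $N$. The total variation distance between the true and predicted level distributions is at least $\rho^2-o(1)$.*

The corollary follows by taking $\nu\in(\lambda,\mu)$, for which $\sum_{x\le\log_\nu N}\lambda^x=o(N)$. Note that $\rho^2\to1$ as $\lambda\to\infty$. The rest of this section proves the theorem.

**The Exploration.** Add a node $o$ present at time $0$. By the Mecke formula, it suffices to bound $P(\mathit{lvl}_o(0)\le\log_\nu N)$ from below. Fix a small $\varepsilon>0$ and put

$$
\lambda_k=\lambda\min\{1-\varepsilon,(1-p)^k\}.
$$

We discover non-root nodes $v$, each with a *cost* $d_v$ and a *query time* $t_v$ at which it is present, such that

$$
\mathit{lvl}_o(0)\le d_v+\mathit{lvl}_v(t_v). \tag{3}
$$

Initially $o$ is the only discovered node and the only *touched* node, and $d_o=t_o=0$.

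In step $k=0,1,\dots$ we process an unprocessed discovered node $v$ of least cost, breaking ties at random. We examine its coins with all untouched non-root nodes, and those showing heads become touched. By Poisson thinning, they form a stationary population with join rate $\lambda(1-p)^k$, independent of the earlier steps. We thin this population independently to join rate $\lambda_k$. Among the retained nodes we discover two kinds of children. Let $s=\sigma_v(t_v)$.

- The *direct children* are those present at time $s$. They get cost $d_v+1$ and query time $s$.
- If there is a direct child, choose one, $u$, at random and put $s'=\sigma_u(s)$. If $v$ was present at time $s'$, put $s''=\sigma_v(s')$. The *echo children* are then the retained nodes that were present at $s''$ and failed before $s$. They get cost $d_v+3$ and query time $s''$.

By (2), direct children satisfy (3). So does an echo child $w$, because

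$$
\mathit{lvl}_v(t_v)\le1+\mathit{lvl}_u(s)\le2+\mathit{lvl}_v(s')\le3+\mathit{lvl}_w(s'').
$$

**The Offspring Law.** Looking backwards from its query time, a discovered node has independent $\mathrm{Exp}(r+1)$ gaps between cycles. Each cycle is its join with probability $1/(r+1)$, independently of the gaps. This also holds for echo children, since age and remaining lifetime are independent.

Before a node is processed, we use nothing about this past except possibly the first gap. That gap only fixes the time $s$, and the retained population is stationary. Hence the numbers of direct and echo children in step $k$ are independent of the earlier steps, with a joint law that depends only on $\lambda_k$ and $r$.

The number $D_k$ of direct children is Poisson with mean $\lambda_k$. Echo children require $D_k\ge1$, and that the cycle at $s$ be an update. Given this, $T_1=s-s'$ is $\mathrm{Exp}(r+1)$, and $v$ was present at $s'$ with probability $e^{-T_1}$. If it was, $T_2=s'-s''$ is an independent $\mathrm{Exp}(r+1)$ variable, and the number of echo children is Poisson with mean $\lambda_k(1-e^{-T_1-T_2})$. This number therefore has finite variance, and its mean is

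$$
(1-e^{-\lambda_k})\,\frac r{r+1}\,\lambda_k\,E\big[e^{-T_1}-e^{-2T_1-T_2}\big]=\gamma(\lambda_k),
$$

since the expectation equals $2(r+1)/((r+2)(r+3))$.

**Initial Growth.** For $k\le\varepsilon N/\lambda$ we have $\lambda_k=(1-\varepsilon)\lambda$. These steps thus follow a branching process whose law does not depend on $N$.

Insert two placeholders between a node and each of its echo children. This gives a three-type Galton–Watson process in which generation equals cost. Its mean matrix is primitive, and its Perron root $\mu_\varepsilon$ solves the equation for $\mu$ with $(1-\varepsilon)\lambda$ in place of $\lambda$. Take $\varepsilon$ so small that $\mu_\varepsilon>\nu$ and $(1-2\varepsilon)\lambda>1$.

We apply the Kesten–Stigum theorem [6]. For a supercritical process with primitive mean matrix and finite offspring variances, it says that the number of individuals of each type in generation $j$, divided by the $j$th power of the Perron root, converges almost surely to a limit that is positive on survival. Our survival probability is at least that of the direct children alone. Call the latter $\rho_\varepsilon$, and note that $\rho_\varepsilon\to\rho$ as $\varepsilon\to0$.

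Let $Z_i$ be the number of discovered nodes of cost at most $i$. Choose $\nu'\in(\nu,\mu_\varepsilon)$ and put $j=\lfloor\log_{\nu'}N\rfloor$. Then $\mu_\varepsilon^j/N\to\infty$, so

$$
\liminf_{N\to\infty}P(Z_j\ge\varepsilon N/\lambda)\ge\rho_\varepsilon. \tag{4}
$$

**Reaching the Root.** Nodes are processed in order of cost, so $Z_{i+1}\ge\sum_{k<Z_i}D_k$. If the exploration stops, extend $(D_k)$ by independent Poisson variables with means $\lambda_k$. For fixed $m$, the sum $\sum_{k<m}D_k$ is Poisson with mean at least

$$
(1-\varepsilon)\lambda\sum_{k<m}(1-p)^k\ge(1-\varepsilon)N(1-e^{-\lambda m/N}).
$$

Put $y_0=\varepsilon/\lambda$ and $y_{i+1}=(1-2\varepsilon)(1-e^{-\lambda y_i})$. This sequence converges to the positive fixed point $y_*$. Choose $I$, independent of $N$, with $y_I\ge y_*-\varepsilon$.

By Chebyshev's inequality, with probability $1-o(1)$ we have $\sum_{k<y_iN}D_k\ge y_{i+1}N$ for all $i<I$. Together with the event in (4), this gives $Z_{j+I}\ge y_IN$.

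No coin of the root has been examined. Hence, with conditional probability at least $1-e^{-\lambda y_I}$, one of these $Z_{j+I}$ nodes is a neighbour of the root. For large $N$, (3) then gives

$$
\mathit{lvl}_o(0)\le j+I+1\le\log_\nu N .
$$

The lower limit in the theorem is thus at least $\rho_\varepsilon(1-e^{-\lambda(y_*-\varepsilon)})$, which tends to $\rho^2$ as $\varepsilon\to0$. ∎

The same proof works without echo children, with $\lambda$ in place of $\mu$. None of the probabilities then involves $r$. So if $F$ is the number of non-root nodes of finite level at time $0$,

$$
\liminf_{N\to\infty}\ \inf_{r>0}\ EF/N\ \ge\ \rho^2\qquad(\lambda>1). \tag{5}
$$

## 5 Aggregation

We now consider the count $A$. Put $\delta=3(1+\lambda)/r$.

**Theorem 5.1.** *For all $\lambda>0$, $N\ge2\lambda$ and $r>0$, we have $EA\le N+1$ and*

$$
\log_2(2+2/r)\le\alpha\le\min\{1+72\delta,\ 4\log_2(2+\delta)\}.
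$$

*If $r\ge60(1+\lambda)$, then $EA^2=\infty$.*

Using the first upper bound for $r\ge1$ and the second for $r\le1$ gives $\alpha-1=\Theta(\log(1+1/r))$, with constants depending only on $\lambda$. We first prove the finiteness statements, and then construct the example that gives the upper bounds on $\alpha$.

**Chains.** Let $e$ be a cycle of a non-root node $v$. An update of another node $u$ *reads* $e$ if $v$ chose $u$ as its parent in $e$ and has neither updated nor failed since. A *chain* is a sequence of cycles $e_0,\dots,e_k$, with $k\ge0$, in which each cycle reads the one before. By induction, the aggregate computed in a cycle is the number of chains ending there.

Suppose the chosen parent $u$ is not the root. Then $e$ is read at least $j$ times exactly when the update clock of $u$ wins $j$ successive races against the update clock of $v$ and the two failure clocks. Given the past, this has probability $\theta^j$, where $\theta=r/(2r+2)$.

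**Proposition 5.2.** *We have $EA\le N+1$, and $EA^q<\infty$ for $1\le q<\log_2(2+2/r)$.*

*Proof.* Given the past, a cycle is read on average $\theta/(1-\theta)<1$ times if the parent is not the root, and $r/(r+1)$ times if it is. By induction on the maximal length, the expected number of chains from a given non-root cycle to updates of the root is at most $r/(r+1)$.

Non-root cycles occur at rate $N(r+1)$, so such chains start at rate at most $Nr$. By stationarity they end at the same rate, which by (1) is $r(EA-1)$. This proves the first claim.

For the second, consider chains of non-root cycles. Label such a chain by $\mathbf j=(j_1,\dots,j_k)$, where $e_i$ is the $j_i$th update to read $e_{i-1}$, and put $|\mathbf j|=\sum_i j_i$. A chain is determined by its first cycle and its label.

After $e_k$, wait until its node updates or fails, and then wait for the next update of the root. Call this time the *expiry* of the chain. If the last root update before time $0$ reads $e_k$, the expiry is positive. So $A-1$ is at most the number of chains of non-root cycles that start by time $0$ and expire after it.

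Since $\theta<2^{-q}$, we can choose $\xi\in(0,r)$ with $\theta_\xi:=r/(2r+2-\xi)<2^{-q}$. Let $T$ be the time from $e_0$ to the expiry of the chain labelled $\mathbf j$. Apply the strong Markov property to the $|\mathbf j|$ races and the two final waits. This gives

$$
E\big[e^{\xi T};\ \text{the chain exists}\mid\text{the past at }e_0\big]\le C\,\theta_\xi^{|\mathbf j|},\qquad C=\frac{r+1}{r+1-\xi}\cdot\frac r{r-\xi}.
$$

Let $U$ be the number of non-root cycles in a unit interval. It has all moments, being dominated by a sum of $\mathrm{Poisson}(2N)$ independent copies of $1+\mathrm{Poisson}(r)$.

Consider the event that the $i$th non-root cycle in $(-m-1,-m]$ exists and starts a chain with label $\mathbf j$ and positive expiry. By Markov's inequality, its probability is at most $P(U\ge i)\,Ce^{-\xi m}\theta_\xi^{|\mathbf j|}$. There are $2^{l-1}$ labels with $|\mathbf j|=l\ge1$. Minkowski's inequality therefore gives

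$$
\|A-1\|_q\le C^{1/q}\sum_{m\ge0}e^{-\xi m/q}\ \sum_{i\ge1}P(U\ge i)^{1/q}\ \Big(1+\sum_{l\ge1}2^{l-1}\theta_\xi^{l/q}\Big)<\infty. \qquad∎
$$

**A Three-Node Cluster.** A *cluster* is a path $a-b-a'$ of non-root nodes that forms a component of $G(t)$. It is *disturbed* when one of its nodes fails or a joining node links to it. This happens at rate

$$
\kappa=3+N(1-(1-p)^3)\le\delta r .
$$

A cluster is *ready* if both leaves have parent $b$ and the same finite level $\ell$, and $b$ has just updated. Its *mass* is then $S=\mathit{agg}_a+\mathit{agg}_{a'}$, and $\mathit{agg}_b=S+1$.

A *round* lasts from a ready time until the first update of $b$ after both leaves have updated. It is *completed* if it ends before the cluster is disturbed. During the round $b$ stays at level $\ell+1$ and the leaves move to level $\ell+2$, so a completed round leaves the cluster ready again. The probability of completion is

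$$
h=\frac{2r}{2r+\kappa}\Big(\frac r{r+\kappa}\Big)^2\ge e^{-5\delta/2}.
$$

Before the first leaf update of a round, updates of $b$ can change only its parent. Just before that leaf update, let $u$ be the parent of $b$ and $v$ the other leaf. Put $X=\mathit{agg}_u$, $Y=\mathit{agg}_v$ and $\eta=Y/S\in[0,1]$. Each leaf is equally likely to be the one that updates, independently of the past. We follow the round, omitting updates that change nothing.

- *Suppose $v$ is first.* Its aggregate becomes $1$, and $u$ remains the parent of $b$. Now $b$ and $u$ compete. If $b$ wins, it takes the value $X+2$, and $u$ later takes $X+3$. If $u$ wins, it takes $X+Y+2$.
- *Suppose $u$ is first.* It takes $X+Y+2$, and $v$ and $b$ compete. If $v$ wins, it takes $1$. If $b$ wins, it takes $X+2Y+3$ and changes its parent to $v$, which now has the lower level.
- *After this change of parent,* $u$ and $v$ compete. If $v$ wins, it takes $X+2Y+4$, and then either $b$ ends the round or $u$ first resets to $1$. If $u$ wins, it resets to $1$. Then either $v$ takes $X+2Y+4$, or $b$ first takes $Y+2$ and $v$ later takes $Y+3$.

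When $k$ nodes compete, a specified one updates first, and before a disturbance, with probability at least $\pi_k=1/(k+\delta)$. The table lists the outcomes. In each row the new mass satisfies $S'\ge RS+1$.

| Effective updates | Probability at least | $S'$ | $R$ |
|---|---|---|---|
| $vbub$ | $\pi_2^2\pi_1^2$ | $X+4$ | $1-\eta$ |
| $vub$, $uvb$ | $2\pi_2^2\pi_1$ | $X+Y+3$ | $1$ |
| $ubvb$ | $\pi_2^4$ | $2X+3Y+6$ | $2+\eta$ |
| $ubvub$, $ubuvb$ | $2\pi_2^4\pi_1$ | $X+2Y+5$ | $1+\eta$ |
| $ububvb$ | $\pi_2^4\pi_1^2$ | $Y+4$ | $\eta$ |

At $\delta=0$ the probabilities are $\frac14,\frac12,\frac1{16},\frac18,\frac1{16}$, and $ER=1$ for every $\eta$. Each round is thus a fair multiplicative gamble. A faster protocol plays more rounds before the cluster is disturbed, which is why its tail is heavy.

Call $q\ge1$ *admissible* if, for all $\eta\in[0,1]$,

$$
\pi_2^2\pi_1^2(1-\eta)^q+2\pi_2^2\pi_1+\pi_2^4(2+\eta)^q+2\pi_2^4\pi_1(1+\eta)^q+\pi_2^4\pi_1^2\eta^q\ \ge\ 1. \tag{6}
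$$

Tie-breaking may make $\eta$ random. Since (6) holds for every $\eta$, averaging shows that an admissible $q$ satisfies $E[R^q;\ \text{round completed}]\ge1$, given the past at any ready time.

**Lemma 5.3.** *The exponents $4\log_2(2+\delta)$ and $1+72\delta$ are admissible. If $\delta\le1/20$, so is $2$.*

The proof is in the appendix.

**Lemma 5.4.** *Let $q$ be admissible and $M\ge1$. Start from a ready cluster, and let $B$ count the ready times before its disturbance at which the mass is at least $M$. Here the ready times counted are the start and the ends of completed rounds. Then*

$$
EB\ge\frac{(4M)^{-q}}{1-h}.
$$

*Proof.* Let $C_i$ be the event that at least $i$ rounds are completed, so that $P(C_i)=h^i$. On $C_i$, let $S_i$ be the mass after $i$ rounds. Put $W_i=\min(S_i,4M)^q\,1_{C_i}$, and condition on the past at the end of round $i$.

If $S_i<M$, then $RS_i+1\le4M$. On completion of the next round, therefore, $W_{i+1}\ge(RS_i+1)^q\ge R^qW_i+1$. So the conditional mean of $W_{i+1}$ is at least $W_i+h$.

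If $S_i\ge M$, the conditional mean is at least $h$, and $h\ge W_i+h-(4M)^q$. Combining the two cases,

$$
EW_{i+1}-EW_i\ge h^{i+1}-(4M)^qP(C_i,\ S_i\ge M).
$$

Sum over $i\ge0$. Since $W_0\ge1$ and $EW_i\to0$, we obtain $(4M)^qEB\ge1+h/(1-h)$. ∎

**Delivery to the Root.** It remains to show that clusters arise in the steady state and can pass their mass to the root.

**Theorem 5.5.** *There is $c=c(N,\lambda,r)>0$ such that, for all admissible $q$ and all $M\ge1$,*

$$
P(A\ge M)\ge\frac cr\,(4M)^{-q}.
$$

*For $r\ge1$, the constant can be chosen independent of $r$. If also $\lambda>1$ and $N\ge N_0(\lambda)$, it can be chosen to depend on $\lambda$ alone.*

*Proof.* Below, $c_1,c_2,\dots$ are positive constants that depend only on $\lambda$ and $r$. For fixed $\lambda$ they are bounded away from zero over $r\ge1$.

A *candidate* at time $0$ is a tuple $(w,a,b,a')$ of distinct non-root nodes such that $w$ has finite level and the only edges meeting $\{a,b,a'\}$ are $wa$, $ab$ and $ba'$. Write $m(t)$ for the number of non-root nodes outside $\{a,b,a'\}$. The candidate *succeeds* if the following five stages occur.

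*Stage 1: separation.* During $(0,1]$, none of $a,b,a'$ fails and no joining node links to them. The first two updates among $w,a,b,a'$ occur before time $1/2$, and are by $a$ and then $b$. The node $w$ fails in $(1/2,1]$. These events have joint probability

$$
e^{-\kappa}\cdot\tfrac1{16}P(\mathrm{Poisson}(2r)\ge2)\cdot(e^{-1/2}-e^{-1})\ge c_1 .
$$

The two updates give $a$ and $b$ finite levels. These stay finite, since $a$ and $b$ are neighbours. At time $1$ the three nodes form a cluster.

*Stage 2: preparation.* The next three updates in the cluster are by $a$, $a'$ and $b$, and precede any disturbance. This has probability $(r/(3r+\kappa))^3\ge c_2$ and makes the cluster ready.

*Stage 3: growth and contact.* After some ready time with mass at least $M$, and before any further update in the cluster, the cluster is disturbed by a joining node $z$. This node links to $b$ and $v_0$, and to neither $a$ nor $a'$.

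At each such ready time the probability of this is $Np^2(1-p)^2/(3r+\kappa)$, and the events for different ready times are disjoint. Moreover,

$$
(3r+\kappa)(1-h)\le3r\cdot\tfrac52\delta+\delta r=\tfrac{51}2(1+\lambda).
$$

By Lemma 5.4, this stage has probability at least $c_3(4M)^{-q}/N$.

*Stage 4: no other links.* The node $z$ has no further neighbour when it joins.

Given the state at time $1$, stages 2 and 3 and the join time $\tau$ of $z$ are determined by the cluster's own randomness and the joins that link to it. They are independent of all other joins and failures, and of the coins between $z$ and the other non-root nodes. So the conditional mean of $m(\tau-)$ is at most $m(1)+N$. By Jensen's inequality, this stage has conditional probability at least $(1-p)^{m(1)+N}$.

*Stage 5: delivery.* Consider the updates of $a,b,a',z,v_0$, the failures of $a,b,a',z$, and the joins that link to one of these five nodes. We require the next four such events to be updates by the parent of $b$, then $b$, then $z$, then $v_0$. This has probability at least $(r/(5r+4+5\lambda))^4\ge c_4$.

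The first update copies the mass to a leaf. In the second, $b$ reads it back and chooses $z$, its only neighbour of level $1$, as parent. Then $z$ reads $b$, and the root reads $z$ and computes a value of at least $M$.

We now combine the stages. Given the state at time $0$ and stage 1, the mean of $m(1)$ is at most $m(0)+N$. By Jensen's inequality again, a candidate succeeds with probability at least

$$
c_5\,(1-p)^{m(0)+2N}(4M)^{-q}/N .
$$

To count candidates, add $a,b,a'$ to a network with $n$ non-root nodes, $F$ of them of finite level. No level rises, so each of these $F$ nodes can serve as $w$. Each choice prescribes three heads and $3n+3$ tails. By the Mecke formula, the expected number of successful candidates is at least

$$
c_5\lambda^3(4M)^{-q}\,Q,\qquad\text{where}\quad Q=\frac1N\,E\big[F(1-p)^{4n+2N+3}\big]. \tag{7}
$$

Repeat the construction at every integer time. Distinct successes end in distinct root updates. Indeed, the update determines $z$ as the last node to have linked to the root, and $z$ determines the cluster. The cluster's last outside neighbour before $z$ is $w$, which determines $a$ and, through its failure time, the integer time. Thus (7) is a lower bound on the rate in (1).

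It remains to bound $Q$. The event that $n=1$ and this node is linked to the root gives a positive lower bound independent of $r$.

If $\lambda>1$ and $N$ is large, (5) gives $EF\ge\rho^2N/2$ for all $r$. Also $E[F;\,n>2N]\le E[n;\,n>2N]\to0$. On $\{n\le2N\}$ the power of $1-p$ in $Q$ is at least $4^{-10\lambda}/8$, because $1-p\ge4^{-p}$ for $p\le1/2$. So $Q$ is bounded below in terms of $\lambda$ alone. ∎

*Proof of Theorem 5.1.* Proposition 5.2 gives the bound on $EA$ and the lower bound on $\alpha$. For admissible $q$, Theorem 5.5 shows that $\int_1^\infty M^{q-1}P(A\ge M)\,dM$ diverges, so $EA^q=\infty$. Lemma 5.3 now gives the remaining claims, since $\delta\le1/20$ is the condition $r\ge60(1+\lambda)$. ∎

## 6 Consequences for Simulation

The model of [7] is validated by averaging samples from a long run. With finite variance and well-separated samples, the error of an average of $K$ samples would fall as $K^{-1/2}$. For large $r$, the error in estimating $EA$ falls much more slowly, however the samples are spaced.

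**Corollary 6.1.** *Let $r\ge1$. Let $\bar A$ be the average of $K$ samples that each have the law of $A$, with arbitrary dependence. Then*

$$
E\,|\bar A-EA|\ \ge\ c'\,\big(4K(N+1)\big)^{-216(1+\lambda)/r},
$$

*where $c'>0$ depends on neither $K$ nor $r$.*

*Proof.* Put $y=K\cdot EA$, so that $1\le y\le K(N+1)$. The function $t\mapsto(t-y)^+$ is superadditive on $[0,\infty)$. Hence

$$
E|\bar A-EA|=\frac2K\,E(K\bar A-y)^+\ge2E(A-y)^+=2\int_y^\infty P(A\ge M)\,dM .
$$

By Theorem 5.5 with $q=1+72\delta$, this is at least $c\,(4y)^{1-q}/(2r(q-1))$. Finally, $r(q-1)=216(1+\lambda)$. ∎

For fixed $N$ and $\lambda$, bringing the mean absolute error below $c'/2$ therefore takes a number of samples exponential in $r$.

## 7 Discussion

Both results come from nodes reading back their own earlier state. For levels, this opens routes through nodes that no longer exist. For aggregates, it turns a disconnected path of three nodes into a multiplicative gamble. In consequence, no refinement of the equations in [7] can correctly give a finite variance for the count when $r\ge60(1+\lambda)$.

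Neither result contradicts the simulations in [7]. The constant in Theorem 5.5 is exponentially small in $\lambda$, so the theorem does not say that large overcounts are frequent. The error in Corollary 6.1 is additive and is not shown to grow with $N$. Theorem 4.2 keeps $\lambda$ and $r$ fixed as $N$ grows, and its effect is slow to appear. For $\lambda=4$ and $r=1$ we have $\mu\approx4.04$, and $\log_\lambda N-\log_\mu N$ is about $0.06$ at $N=10^5$.

We have not determined $\alpha$ exactly, and $\mu$ is only a lower bound on the growth rate of the levels. Our constructions also use the absence of hop limits and loop prevention. It would be useful to know whether the level filter of [11] makes all moments finite under sustained churn.

## 8 Appendix

### 8.1 Proof of Lemma 5.3

**The $q=4\log_2(2+\delta)$ case.** The third term of (6) is at least $\pi_2^4\,2^q=1$.

**The $q=1+72\delta$ case.** We have $2\pi_2\ge e^{-\delta/2}$ and $\pi_1\ge e^{-\delta}$. So each coefficient in (6) is at least $e^{-4\delta}$ times its value at $\delta=0$.

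Let $R$ have the law given by the table at $\delta=0$, so that $ER=1$. Jensen's inequality under the probability measure $R\,dP$ gives

$$
ER^q\ge\exp\big((q-1)E[R\ln R]\big).
$$

The function $\psi(t)=t\ln t-t+1$ is convex and nonnegative. Keeping only the third and fifth rows of the table,

$$
E[R\ln R]=E\psi(R)\ge\frac{\psi(2+\eta)+\psi(\eta)}{16}.
$$

The right side is least when $\eta(2+\eta)=1$, that is, at $\eta=\sqrt2-1$. Its value there is

$$
\frac{2\ln(1+\sqrt2)+2-2\sqrt2}{16}>0.058>\frac1{18}.
$$

The left side of (6) is therefore at least $\exp(-4\delta+72\delta/18)=1$.

**The $q=2$ case.** The coefficients decrease with $\delta$, so we may take $\delta=1/20$. Then $\pi_1=20/21$ and $\pi_2=20/41$. Dropping the last term and rounding down, the left side of (6) is at least

$$
0.215(1-\eta)^2+0.453+0.0566(2+\eta)^2+0.107(1+\eta)^2\ \ge\ 1.0014+0.0104\,\eta\ >\ 1. \qquad∎
$$
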